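\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\pE}{\widetilde{E}}
\newcommand{\pmax}{\overline{p}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Diag}{\mathrm{Diag}}
\journal{ }

\begin{document}
\begin{frontmatter}

\title{A Tight Approximation Bound for Concave Quadratic Optimization over the Assignment Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimization of a quadratic function over the $n\times n$ doubly stochastic matrices. Hsia, Wang and Xu obtained an approximation ratio of order $n^{-3}$ for this problem, and Ye obtained the order $1/(n^2\log n)$ for homogeneous concave objectives. We determine the right exponent in the concave case. The ratio $1/(1+8\sqrt n)$ is achieved in deterministic polynomial time, and under the planted clique conjecture no polynomial-time algorithm achieves $n^{-1/2+\epsilon}$. Unconditionally, and for every $r\le n$, the worst-case gap of level $r$ of the semidefinite hierarchy is $\sqrt{n/r}$ up to a factor $O(\log^2 n)$. Concavity is needed for this bound: on indefinite objectives the doubly nonnegative relaxation can have gap $\Omega(n^{2/3}/\log n)$. As an application, we obtain the approximation exponent of the maximum quadratic assignment problem with a positive semidefinite cost matrix.
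\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is concerned with quadratic programming over the assignment polytope:
\begin{align}
\min&\quad f(x)=x^TAx+2b^Tx \tag{ASQP}\label{ASQP}\\
{\rm s.t.}&\quad x\in F,\nonumber
\end{align}
where $A$ is symmetric and $F\subset\mathbb R^{n^2}$ is the set of $n\times n$ doubly stochastic matrices, $n\ge2$. Let $\pmax$ and $\pmin$ be the largest and the smallest value of $f$ on $F$. A point $x\in F$ has \emph{ratio} $g$ if
\begin{equation}\label{ratio}
\pmax-f(x)\ge g\cdot(\pmax-\pmin).
\end{equation}
Such a point is called $(1-g)$-minimal in \cite{FLY,HWX}. The center of $F$, with all entries equal to $1/n$, is denoted by $c$.

Fu, Luo and Ye \cite{FLY} achieved the ratio $1/(2n^3)$. Hsia, Wang and Xu treated each bound $0\le x_u\le1$ as an ellipsoid constraint $(2x_u-1)^2\le1$ and rounded the resulting semidefinite relaxation.

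\begin{thm}[\cite{HWX}]\label{hwx}
A point $x\in F$ with
\begin{equation}\label{center}
f(c)-f(x)\ge g\cdot(f(c)-\pmin),
\end{equation}
and hence with ratio $g$, can be computed in polynomial time for $g=(2\sqrt2+o(1))/n^3$.
\end{thm}

They left the tightness of their bounds open. An important special case is that $f$ is concave on $F$. The minimum is then attained at a permutation matrix. We call $f$ \emph{centered concave} if $f(x)=-\|W(x-c)\|^2$ for some matrix $W$. In that case $\pmax=f(c)=0$, and both \eqref{ratio} and \eqref{center} say that $f(x)\le g\cdot\pmin$. For centered concave $f$, Ye \cite{Ye} achieved the expected ratio $1/(n^2\log(4n^4))$. We know of no better published bound for either class. The recent guarantee $1/m^2$ for $m$ arbitrary convex quadratic constraints \cite{ZX} gives $n^{-4}$ here.

Another related case is the maximum quadratic assignment problem in Koopmans--Beckmann form, which can be approximated within a factor $O(\sqrt n)$ \cite{MMS}. There the cost matrix is a Kronecker product of two entrywise nonnegative matrices. We assume neither property.

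We work with two standard hierarchies of relaxations \cite{SA,Las}. Call a linear functional $L$ on the polynomials of degree at most $d$ \emph{admissible} if $L(1)=1$ and $L(h\phi)=0$ whenever $h=0$ is a row or column equation of $F$ and $\deg\phi\le d-1$. For an integer $r\ge1$, both relaxations minimize $L(f)$ over admissible $L$, subject to
\begin{align}
&d=r+1,&&L(x^\alpha)\ge0&&\text{for }|\alpha|\le r+1,\tag{RLT$_r$}\\
&d=2r,&&L(x^\alpha\phi^2)\ge0&&\text{for }|\alpha|+2\deg\phi\le2r,\tag{SDP$_r$}
\end{align}
respectively. Here $x^\alpha$ ranges over monomials and $\phi$ over polynomials. The first relaxation is a linear program of size $n^{O(r)}$. The second is Lasserre's relaxation strengthened by all products of constraints, and (SDP$_1$) is the doubly nonnegative relaxation. Their optimal values satisfy $v({\rm RLT}_r)\le v({\rm SDP}_r)\le\pmin$. For a relaxation $\mathcal R$ and an objective that is not constant on $F$, put
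\[
\gap(\mathcal R,f):=\frac{\pmax-v(\mathcal R)}{\pmax-\pmin}.
\]

The relaxation used in \cite{Ye,HWX} is too weak for our purpose. To see this, let $n$ be even, let $s\in\{\pm1\}^n$ have sum zero, and set $y=s\otimes s$ and $f(x)=-(y^Tx)^2$. Then $\pmax=0$ and $\pmin=-n^2$. The mean $c$ and the covariance $(1/n-1/n^2)yy^T$ are feasible for that relaxation, so its gap is at least $n-1$.

The rest of the paper is arranged as follows. In Section 2 we round (RLT$_r$) and obtain the ratio $1/(1+8\sqrt{n/r})$ for every concave $f$. In Section 3 we construct matching instances. Together these give our main result: there is an absolute constant $C$ such that, for all $1\le r\le n$,
\begin{equation}\label{main}
\frac{\sqrt{n/r}}{C\log^2n}\le\sup_{f\ {\rm concave}}\gap({\rm SDP}_r,f)\le\sup_{f\ {\rm concave}}\gap({\rm RLT}_r,f)\le1+8\sqrt{\frac nr}.
\end{equation}
In Section 4 we show that the exponent $1/2$ is optimal among all polynomial-time algorithms, assuming the planted clique conjecture. Both lower bounds hold already in Ye's centered case. Section 5 shows what fails without concavity, Section 6 treats the quadratic assignment problem, and Section 7 concludes.

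{\bf Notations.} The coordinates of $x$ are indexed by cells $u\in[n]^2$, where $[n]=\{1,\ldots,n\}$, and $e_u$ is a unit vector. Square matrices are identified with vectors when a linear map is applied to them. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^TMx$ for $M\succeq0$. A nonnegative matrix is \emph{substochastic} if all its row and column sums are at most $1$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Improved Approximation Bound for the Concave Case}

In this section $f$ is concave on $F$. The rounding produces two kinds of points, and the error of the relaxation is bounded by the geometric mean of their contributions. For $r=1$, a similar balance between a single column and a best response underlies the sparse PCA algorithm of \cite{CPR}. Rounding by conditioning is used, for example, in \cite{BRS}.

Let $P$ be the orthogonal projector onto the matrices with zero row and column sums. On the affine hull of $F$ we have $Px=x-c$, so that
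\[
f(x)=f(c)+l(x)-\|x\|_M^2,\qquad M:=-PAP\succeq0,\quad l(x):=2(Ac+b)^TPx.
\]
In particular, for $y\in F$ and $d=Pd$,
\begin{equation}\label{second}
2f(y)-f(y+d)-f(y-d)=2\|d\|_M^2.
\end{equation}

Let $L$ be optimal for (RLT$_r$), and put $\overline x=L(x)\in F$ and $X=L(xx^T)$. For a sequence of cells $U=(u_1,\ldots,u_r)$ define
\[
p_U:=\frac{L(x_{u_1}\cdots x_{u_r})}{n^r},\qquad
x^U:=\frac{L(x_{u_1}\cdots x_{u_r}\,x)}{L(x_{u_1}\cdots x_{u_r})}\quad\text{if }p_U>0.
\]
Since $\sum_ux_u=n$ on the affine hull, the numbers $p_U$ form a probability distribution. The constraints on $L$ give $x^U\in F$. They also give $L(x_{u_1}\cdots x_{u_r}x)=0$ when $p_U=0$.

Next, let $\pi$ be a permutation matrix maximizing $\sum_u\pi_uM_{uu}$. Give signs to its $n$ nonzero entries one at a time, each time making the cross term with the earlier entries nonnegative. The resulting signed permutation matrix $z$ satisfies
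\begin{equation}\label{signs}
\|z\|_M^2\ge\sum_u\pi_uM_{uu}\ge S:=\sum_u\overline x_uM_{uu}.
\end{equation}
The projector $P$ subtracts the row means and the column means and adds the overall mean. For $z$, each of these is at most $1/n$ in absolute value, so $|Pz|\le\pi+3c$ entrywise. Hence $y^0:=(\pi+3c)/4$ and $y^0\pm Pz/4$ lie in $F$.

Let $\widehat x$ minimize $f$ over the finite set
\[
\mathcal X:=\{c,\ y^0,\ y^0\pm Pz/4\}\cup\{x^U,\ (c+x^U)/2:\ p_U>0\}\subset F.
\]

\begin{thm}\label{upper}
If $f$ is concave on $F$, then
\begin{equation}\label{up}
\pmax-f(\widehat x)\ge\frac{\pmax-v({\rm RLT}_r)}{1+8\sqrt{n/r}}.
\end{equation}
For rational data, a permutation matrix satisfying \eqref{up} can be computed deterministically in time $n^{O(r)}$ times a polynomial in the input length.
\end{thm}

\begin{proof}
Draw $U$ from $(p_U)$ and put $y^U=\frac nr\sum_{j=1}^re_{u_j}$. Summing out the unused cells by $\sum_ux_u=n$, we get
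\[
E\,x^U=\overline x,\qquad E\,y^U(x^U)^T=X,\qquad
E\,y^U(y^U)^T=\frac nr\Diag(\overline x)+\Bigl(1-\frac1r\Bigr)X.
\]
Let $V=L(\|x\|_M^2)$ and $G=E\|x^U\|_M^2$. Then $V=E\,(y^U)^TMx^U$. If $V>0$, the Cauchy--Schwarz inequality gives $V^2\le G\,(nS/r+V)$. Whatever the sign of $V$, it follows that $V-G\le\sqrt{nSG/r}$. Therefore
\begin{equation}\label{geo}
f(\widehat x)\le E f(x^U)=v({\rm RLT}_r)+V-G\le v({\rm RLT}_r)+\sqrt{nSG/r}.
\end{equation}

Put $\delta=\pmax-f(\widehat x)$. Any two values of $f$ on $\mathcal X$ differ by at most $\delta$. Taking $y=(c+x^U)/2$ and $d=(x^U-c)/2$ in \eqref{second} gives $\|x^U\|_M^2\le4\delta$, so $G\le4\delta$. Taking $y=y^0$ and $d=Pz/4$ gives $\|z\|_M^2\le16\delta$, so $S\le16\delta$ by \eqref{signs}. Now \eqref{geo} yields $\pmax-v({\rm RLT}_r)\le(1+8\sqrt{n/r})\,\delta$, which is \eqref{up}.

The construction solves one linear program of size $n^{O(r)}$ and one linear assignment problem. Finally, write $\widehat x$ as a convex combination of at most $n^2$ permutation matrices. By concavity, one of them has value at most $f(\widehat x)$.
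\end{proof}

For centered concave $f$ and $r=1$, Theorem \ref{upper} reads $f(\widehat x)\le v({\rm RLT}_1)/(1+8\sqrt n)$.

\section{Tightness of the Bound for the Semidefinite Hierarchy}

All instances in this section and the next are built on an $m\times m$ block, where $3m\le n$. For an $m\times m$ matrix $Z$, let $D_1$ and $D_2$ be the diagonal matrices of its row sums and its column sums, and put
\begin{equation}\label{complete}
x(Z):=\begin{bmatrix}Z&I-D_1&0\\ I-D_2&Z^T&0\\0&0&I_{n-2m}\end{bmatrix}.
\end{equation}
This matrix always satisfies the equations of $F$, and it lies in $F$ when $Z$ is substochastic. Let $x'$ be the upper left $m\times m$ block of $x$, and let $x''$ be the block in rows $1,\ldots,m$ and columns $2m+1,\ldots,3m$. For a matrix $W$ with columns indexed by $[m]^2$, define
\[
f_W(x):=-\|W(x'-x'')\|^2,\qquad\omega(W):=\max\{\|WZ\|^2:\ Z\text{ substochastic}\}.
\]
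Then $f_W$ is centered concave and $f_W(x(Z))=-\|WZ\|^2$. Since $x'$ and $x''$ are substochastic for $x\in F$, the extreme values of $f_W$ satisfy
\begin{equation}\label{embed}
\pmax=0,\qquad\omega(W)\le-\pmin\le4\,\omega(W).
\end{equation}

We obtain $W$ from a random linear system over $\mathbb F_2$. The passage from such a system to a moment matrix is due to Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}. Systems built from codes appear in \cite{Tul,BCGVZ}, and high-degree lower bounds for the related sparse PCA problem are proved by other means in \cite{PR}. Here we must keep the exact dependence on $r$, and we must also satisfy the column constraints and all their products. Each column constraint involves all $m$ rows, so it cannot be verified locally.

\subsection{The random instance}

Let $m$ be the power of two with $n/6<m\le n/3$, and set
\[
H=\log_2m,\quad\kappa=12rH,\quad D=12r+2\kappa,\quad R=4DH,\quad t=\Bigl\lfloor\frac{\sqrt{m/R}}{100}\Bigr\rfloor.
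\]
Until Theorem \ref{lower} we assume that $m$ exceeds a suitable constant and that $t\ge6\ln m$. Let $w$ be the power of two with $D\le w<2D$, and write $k=m/w=2^h$. Then $k\ge2$. Split the $m$ columns of the block into $k$ groups of size $w$, indexed by the \emph{labels} $a\in\mathbb F_2^h$.

For every $(i,j)\in[m]\times[t]$ choose, independently and uniformly,
\[
v_{ij}\in[m],\qquad\xi_{ij}\in\mathbb F_2^h\setminus\{0\},\qquad s_{ij}\in\{\pm1\}.
\]
For $v\in[m]$ and a cell $u$ in row $i$ and column group $a$, put
\[
W_{vu}:=\sum_{j:\,v_{ij}=v}s_{ij}(-1)^{\xi_{ij}\cdot a}.
\]
Let $\Delta_v$ be the number of pairs $(i,j)$ with $v_{ij}=v$. A \emph{labeling} is a choice $(a_1,\ldots,a_m)$ of one label for each row.

\begin{lem}\label{sound}
With probability $1-o(1)$ we have $\omega(W)\le8tm(1+\ln m)$.
\end{lem}

\begin{proof}
By the Chernoff bound, $\max_v\Delta_v\le2t$ except with probability $m\exp(-t/3)\le1/m$. Fix such $v_{ij}$, and fix the $\xi_{ij}$. The columns of $W$ that belong to one row $i$ sum to zero, because $\xi_{ij}\ne0$. Hence, for substochastic $Z$, the vector $WZ$ is a convex combination of the vectors $Y$ given by
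\[
Y_v=\sum_{(i,j):\,v_{ij}=v}s_{ij}(-1)^{\xi_{ij}\cdot a_i},
\]
one for each labeling. For a fixed labeling, the $Y_v$ are independent sums of at most $2t$ random signs, so $E\exp(Y_v^2/(8t))\le\sqrt2$. Thus $\|Y\|^2>8tm(1+\ln m)$ has probability at most $(\sqrt2/(\mathrm e m))^m$. There are at most $m^m$ labelings.
\end{proof}

A vector $\chi=(\chi_1,\ldots,\chi_m)\in(\mathbb F_2^h)^m$ is identified with the character $(-1)^{\sum_i\chi_i\cdot a_i}$ on labelings. Its \emph{degree} is the number of nonzero $\chi_i$. A function on labelings has degree at most $d$ if it is a linear combination of characters of degree at most $d$.

Call $J\subseteq[m]\times[t]$ \emph{even} if every $v$ occurs an even number of times among the $v_{ij}$ with $(i,j)\in J$. Let $\rho(J)$ be the number of rows that $J$ meets. Let $\partial J$ be the character whose $i$th component is $\sum_{j:(i,j)\in J}\xi_{ij}$.

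\begin{lem}\label{expand}
With probability at least $0.9$,
\begin{equation}\label{exp}
\deg\partial J\ge\rho(J)/H\quad\text{for every even $J$ with $\rho(J)\le R$.}
\end{equation}
\end{lem}

\begin{proof}
Suppose that $J$ violates \eqref{exp} and meets $\rho\ge1$ rows. Then $\partial J$ vanishes on more than $\rho(1-1/H)$ of these rows. Each such row contains at least two elements of $J$, so $d:=|J|\ge\rho(2-1/H)$.

The $\rho$ rows, and the subset of them on which $\partial J$ vanishes, can be chosen in at most $(2\mathrm em/\rho)^\rho$ ways. Given the rows and $d$, there are at most $(\mathrm e\rho t/d)^d$ sets $J$. For a fixed $J$, the prescribed components vanish with probability at most $(k-1)^{-\rho(1-1/H)}\le(4/k)^\rho$. An even set can be split into pairs with equal values of $v_{ij}$. So, independently of the $\xi_{ij}$, the set $J$ is even with probability at most $(d/m)^{d/2}$.

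Put $\theta=\mathrm e^2\rho t^2/m$, so that $1/m\le\theta\le\rho/(1000R)$. Since $d\ge\rho$, we have $(\mathrm e\rho t/d)^d(d/m)^{d/2}\le\theta^{d/2}$. Moreover,
\[
\sum_{d\ge\rho(2-1/H)}\theta^{d/2}\le2\theta^{\rho}\,\theta^{-\rho/(2H)}\le2(\sqrt2\,\theta)^\rho.
\]
Using $m/k=w\le R$, the probability that \eqref{exp} fails is at most
\[
\sum_{\rho=1}^R2\left(\frac{2\mathrm em}{\rho}\cdot\frac4k\cdot\frac{\sqrt2\,\rho}{1000R}\right)^\rho\le\sum_{\rho\ge1}2\,(0.031)^\rho<0.1.\qedhere
\]
\end{proof}

\subsection{A feasible solution of the relaxation}

Fix $v_{ij}$ and $\xi_{ij}$ satisfying \eqref{exp}. Call $J$ \emph{short} if it is even and $\rho(J)\le2DH$. If $J$ and $J'$ are short, then \eqref{exp} applies to their symmetric difference $J\triangle J'$. This has two consequences. First, $\partial J=\partial J'$ implies $J=J'$. Second, $J\triangle J'$ is again short whenever $\deg\partial(J\triangle J')\le2D$.

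By the first consequence, we may define a linear functional on functions of degree at most $2D$ by
\[
\pE\chi:=\begin{cases}\prod_{(i,j)\in J}s_{ij},&\text{if $\chi=\partial J$ for a short $J$},\\0,&\text{otherwise.}\end{cases}
\]
In particular $\pE1=1$. For characters of degree at most $D$, write $\chi\sim\chi'$ if $\pE(\chi\chi')\ne0$. By the second consequence, this is an equivalence relation, and $\pE(\chi\chi'')=\pE(\chi\chi')\,\pE(\chi'\chi'')$ within a class. The matrix $(\pE(\chi\chi'))$ is therefore block diagonal, and each block is the outer product of a sign vector with itself. Hence
\[
\langle\phi,\psi\rangle:=\pE(\phi\psi)
\]
is positive semidefinite on functions of degree at most $D$. We write $\|\phi\|_*=\langle\phi,\phi\rangle^{1/2}$.

Let $z_{ia}$ be the indicator of $a_i=a$, which has degree one, and let $N_a=\sum_iz_{ia}$. The next lemma bounds multiplication by $N_a$ as an operator.

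\begin{lem}\label{load}
With probability at least $3/4$ over the signs $s_{ij}$, we have $\|N_a\phi\|_*\le4w\|\phi\|_*$ for all labels $a$ and all $\phi$ of degree at most $6r$.
\end{lem}

\begin{proof}
For $\chi\ne0$, the average of $\pE\chi$ over the signs is zero. So the average of $\pE$ is the expectation over a uniform labeling. Under that distribution $N_a$ is binomial with mean $w$, and its moment of order $2\kappa$ is at most $(w+2\kappa)^{2\kappa}\le(2w)^{2\kappa}$. Also $\pE N_a^{2\kappa}\ge0$ for every choice of signs. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{mom}
\pE N_a^{2\kappa}\le4k(2w)^{2\kappa}\le2^\kappa(2w)^{2\kappa}\quad\text{for all }a.
\end{equation}

Assume \eqref{mom}, and let $\deg\phi\le6r$. By merging equivalent characters we find $\phi'=\sum_\chi\gamma_\chi\chi$ with $\|\phi-\phi'\|_*=0$, where the characters are pairwise inequivalent and have degree at most $6r$. Then $\sum\gamma_\chi^2=\|\phi\|_*^2$, and the sum has at most $m^{12r}=2^\kappa$ terms. The Cauchy--Schwarz inequality gives $\langle\phi-\phi',(\phi+\phi')N_a^{2\kappa}\rangle=0$, that is, $\pE(\phi^2N_a^{2\kappa})=\pE(\phi'^2N_a^{2\kappa})$.

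The function $N_a^{2\kappa}$ is a sum of products $\zeta$ of $2\kappa$ indicators. Since $\zeta^2=\zeta$, any two of our characters satisfy
\[
|\pE(\chi\chi'\zeta)|=|\langle\chi\chi'\zeta,\zeta\rangle|\le\|\chi\chi'\zeta\|_*\|\zeta\|_*=\pE\zeta.
\]
All degrees here are at most $12r+2\kappa=D$. It follows that
\[
\|N_a^\kappa\phi\|_*^2\le\Bigl(\sum_\chi|\gamma_\chi|\Bigr)^2\pE N_a^{2\kappa}\le(4w)^{2\kappa}\|\phi\|_*^2.
\]
Finally, $\|N_a^j\phi\|_*^2\le\|N_a^{j-1}\phi\|_*\|N_a^{j+1}\phi\|_*$ for $1\le j<\kappa$. Hence
\[
\|N_a\phi\|_*^\kappa\le\|\phi\|_*^{\kappa-1}\|N_a^\kappa\phi\|_*\le(4w)^\kappa\|\phi\|_*^\kappa.\qedhere
\]
\end{proof}

Put $\nu_a=N_a/(256w)$. To handle products of the constraints $1-\nu_a\ge0$, we approximate their square roots.

\begin{lem}\label{prod}
Suppose that the conclusion of Lemma \ref{load} holds. If $\deg\phi\le2r$ and $\Pi$ is a product of at most $2r$ factors of the form $1-\nu_a$, then $\pE(\Pi\phi^2)\ge0$.
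\end{lem}

\begin{proof}
Regard the $\nu_a$ in the different factors as separate formal variables. For a polynomial $\psi=\sum_\alpha\psi_\alpha\nu^\alpha$ in these variables, put $[\psi]_\tau=\sum_\alpha|\psi_\alpha|\tau^{|\alpha|}$. Repeated use of Lemma \ref{load} gives
\begin{equation}\label{op}
\|\psi\phi_1\|_*\le[\psi]_{1/64}\,\|\phi_1\|_*\quad\text{whenever }\deg\psi+\deg\phi_1\le6r.
\end{equation}

Let $\sigma$ and $\sigma'$ be the Taylor polynomials of total degree $2r$ of $\Pi^{1/2}$ and $\Pi^{-1/2}$. The Taylor coefficients of $(1-\nu)^{\pm1/2}$ are at most $1$ in absolute value, so $[\sigma]_\tau$ and $[\sigma']_\tau$ are at most $(1-\tau)^{-2r}$ for $0<\tau<1$. The polynomials $\sigma^2-\Pi$ and $\sigma\sigma'-1$ are exactly the parts of $\sigma^2$ and $\sigma\sigma'$ of degree greater than $2r$. Comparing $\tau=1/64$ with $\tau=1/2$, we obtain
\[
[\sigma^2-\Pi]_{1/64},\ [\sigma\sigma'-1]_{1/64}\le32^{-2r}\,2^{4r}=64^{-r}=:\eta.
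\]
By \eqref{op},
\[
(1-\eta)\|\phi\|_*\le\|\sigma'\sigma\phi\|_*\le(64/63)^{2r}\|\sigma\phi\|_*.
\]
Therefore
\begin{align*}
\pE(\Pi\phi^2)&=\|\sigma\phi\|_*^2-\langle\phi,(\sigma^2-\Pi)\phi\rangle\\
&\ge\bigl((1-\eta)^2(63/64)^{4r}-\eta\bigr)\|\phi\|_*^2\ge0.\qedhere
\end{align*}
\end{proof}

We can now prove the first inequality in \eqref{main}.

\begin{thm}\label{lower}
There is an absolute constant $C$ such that, for all $n\ge2$ and $1\le r\le n$, some centered concave $f$ satisfies
\[
\gap({\rm SDP}_r,f)\ge\frac{\sqrt{n/r}}{C\log^2n}.
\]
\end{thm}

\begin{proof}
We have $R=O(r\log^2n)$. If $n$ is bounded or $t<6\ln m$, then $\sqrt{n/r}/\log^2n$ is bounded, and the claim holds because every gap is at least $1$. Otherwise, fix an instance satisfying the conclusions of Lemmas \ref{sound}, \ref{expand} and \ref{load}. This event has positive probability.

To a labeling associate the matrix $Z$ whose entries in row $i$ and column group $a$ all equal $z_{ia}/(256w)$. Its row sums are $1/256$, and its column sums are the $\nu_a$. For a polynomial $\psi$ of degree at most $2r$, define $L(\psi):=\pE\,\psi(x(Z))$. This functional is admissible, because $x(Z)$ satisfies the equations of $F$ identically.

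Every entry of $x(Z)$ is a nonnegative constant, a positive multiple of an indicator, or $1-\nu_a$. An indicator is its own square. So each polynomial $x^\alpha\phi^2$ in (SDP$_r$) becomes a nonnegative multiple of a function covered by Lemma \ref{prod}. Hence $L$ is feasible for (SDP$_r$).

It remains to compute its value. We have
\[
(WZ)_v=\frac1{256}\sum_{(i,j):\,v_{ij}=v}s_{ij}(-1)^{\xi_{ij}\cdot a_i}.
\]
Any two distinct pairs in this sum form a short set. Thus $\pE$ gives the value $1$ to the product of any two summands, and
\[
-L(f_W)=256^{-2}\sum_v\Delta_v^2\ge256^{-2}\,mt^2.
\]
On the other hand, $\pmax=0$ and $-\pmin\le32tm(1+\ln m)$ by \eqref{embed} and Lemma \ref{sound}. Since $L(f_W)<0$, the function $f_W$ is not constant on $F$. Its gap is $\Omega(t/\log m)=\Omega(\sqrt{n/r}/\log^2n)$.
\end{proof}

\section{Tightness of the Bound for Polynomial-Time Algorithms}

In this section we use the planted clique conjecture \cite{Jer,Kuc} in the following form.

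\begin{ass}\label{pc}
For every $0<\delta<1/2$, no randomized polynomial-time algorithm distinguishes, with success probability $1-o(1)$, the random graph $G(N,1/2)$ from the same graph with a clique added on $\lceil N^{1/2-\delta}\rceil$ random vertices.
\end{ass}

Reductions from this problem to sparse PCA were introduced in \cite{BR}. To obtain a polynomial gap, we multiply pairs of columns of the adjacency matrix entrywise. This squares the number of planted columns and keeps the number of rows fixed. The new columns are dependent, but the rows remain independent. We can therefore apply the following theorem, which goes back to Rudelson and Vershynin \cite{RV}.

\begin{thm}[{\cite[Theorem 12.31]{FR}}]\label{rip}
Let $B$ have $\mu$ independent rows, each distributed as a random vector $y\in\{\pm1\}^d$ with $E\,yy^T=I$. There is an absolute constant $C_0$ such that, if $\mu\ge C_0s\ln^4d$, then with probability at least $1-d^{-\ln^3d}$ we have $\|Bz\|^2\le2\mu\|z\|^2$ for every $z$ with at most $s$ nonzero entries.
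\end{thm}

\begin{thm}\label{hard}
Under Assumption \ref{pc}, there is no $\epsilon>0$ for which a randomized polynomial-time algorithm achieves the ratio $n^{-1/2+\epsilon}$ for \eqref{ASQP} with probability at least $2/3$. This holds even for centered concave objectives.
\end{thm}

\begin{proof}
Suppose that such an algorithm exists. We may assume $\epsilon<1/2$, and by repetition we may assume that it succeeds with probability $1-o(1)$. Put $\delta=\epsilon/6$. Given a graph on $N$ vertices, fix disjoint vertex sets $T,T_1,T_2$ of size $m=\lfloor N/3\rfloor$, and let $n=3m$. Let $\Gamma$ be the $\pm1$ adjacency matrix, with $+1$ for edges. Choose a uniformly random bijection $u\mapsto(u',u'')$ from $[m]^2$ to $T_1\times T_2$, and define
\[
W_{vu}:=\Gamma_{vu'}\Gamma_{vu''},\qquad v\in T,\ u\in[m]^2.
\]
Run the algorithm on $f_W$, and let $x$ be its output.

Suppose first that the graph is $G(N,1/2)$. Given the bijection, the rows of $W$ are independent copies of a sign vector $y$ with $E\,yy^T=I$. Append further independent copies to reach $\mu=O(m\log^4m)$ rows, as required by Theorem \ref{rip} with $s=m$ and $d=m^2$. Appending rows can only increase $\|WZ\|$. By convexity, $\omega(W)$ is attained at a partial permutation matrix, which has at most $m$ ones. By \eqref{embed}, with probability $1-o(1)$,
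\[
-f_W(x)\le4\,\omega(W)\le8\mu m=O(m^2\log^4m).
\]

Now suppose that a clique is planted. With probability $1-o(1)$ it has at least $K=\lfloor m^{1/2-\delta}/4\rfloor$ vertices in each of the three sets. Select $K$ of them in each set. The $K^2$ selected pairs in $T_1\times T_2$ correspond to a uniformly random set of $K^2$ cells. The expected number of these cells that share a row or a column with another one is at most $2K^4/m=o(K^2)$. So, with probability $1-o(1)$, at least $K^2/2$ of them form a partial permutation matrix $Z$. For each selected $v\in T$ we have $(WZ)_v\ge K^2/2$. Hence $\omega(W)\ge K^5/4$, and
\[
-f_W(x)\ge n^{-1/2+6\delta}\,\omega(W)=\Omega(m^{2+\delta}).
\]
Comparing $-f_W(x)$ with $m^{2+\delta/2}$ distinguishes the two cases, contrary to Assumption \ref{pc}.
\end{proof}

\section{Lower Bounds for the Indefinite Case}

In the centered concave case, the measures \eqref{ratio} and \eqref{center} coincide. We give one lower bound in each measure when concavity is dropped. The first shows that Theorem \ref{upper} fails for indefinite objectives, even with (SDP$_1$) in place of (RLT$_1$).

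\begin{thm}\label{indef}
For all large $n$ there is a quadratic $f$ with $\gap({\rm SDP}_1,f)=\Omega(n^{2/3}/\log n)$.
\end{thm}

\begin{proof}
By Bertrand's postulate there is a prime $q$ such that $m=q^3$ satisfies $3m\le n$ and $m=\Omega(n)$. Index the rows $i$ and the columns $a$ of the block $x'$ by $\mathbb F_q^3$. For every affine line $\ell\subset\mathbb F_q^3$ fix a direction vector $d_\ell$. For every $i\in\ell$ choose $\beta_{i\ell}\in\mathbb F_q$ independently and uniformly, and put $\varphi_\ell(i,a)=d_\ell\cdot a+\beta_{i\ell}$. For $i\ne i'$, with $\ell$ the line through $i$ and $i'$, define
\[
Q_{ia,i'a'}:=\mathbf 1[\varphi_\ell(i,a)=\varphi_\ell(i',a')]-1/q.
\]
Put $Q_{ia,ia'}=0$ and $f(x)=-(x')^TQx'$.

\emph{The range of $f$.} The function $f$ is affine in each row of $x'$. So it suffices to bound $|f|$ on the $(m+1)^m$ blocks whose rows are zero or unit vectors. For a fixed such block, $-f=\sum_\ell Y_\ell$ with independent terms
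\[
Y_\ell=\sum_{j\ne j'}\bigl(\mathbf 1[\upsilon_j=\upsilon_{j'}]-1/q\bigr),
\]
where $\upsilon_1,\ldots,\upsilon_p$ are $p\le q$ independent uniform elements of $\mathbb F_q$. Clearly $EY_\ell=0$.

Expand $EY_\ell^4$ as a sum over multigraphs with four edges. A term vanishes if some vertex has degree one. Every other multigraph has at most two components. If it has $\rho$ vertices and $\gamma$ components, then a spanning forest shows that its term is $O(q^{\gamma-\rho})$, and there are $O(q^\rho)$ such terms. Thus $EY_\ell^4=O(q^2)$.

Let $B\in\mathbb R^q$ count the occurrences of each value among the $\upsilon_j$. Then $Y_\ell=\|B-EB\|^2-p(1-1/q)$. The bounded differences inequality gives $\Pr(\|B-EB\|>\sqrt q+\tau)\le\exp(-\tau^2/q)$, so $E\exp(|Y_\ell|/(4q))=O(1)$. For $\lambda=\pm1/(8q)$, the Cauchy--Schwarz inequality now yields
\[
E\exp(\lambda Y_\ell)\le1+\lambda^2E\bigl(Y_\ell^2\exp|\lambda Y_\ell|\bigr)=1+O(1/q).
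\]
There are $O(q^4)$ lines, so $\Pr(|f|>\tau)\le2\exp(O(m)-\tau/(8q))$. By a union bound, $\pmax-\pmin=O(qm\log m)$ with probability $1-o(1)$. Also $\pmax\ge f(x(0))=0$.

\emph{The relaxation.} For variables $z_{ia}$ define first and second moments by
\[
\pE z_{ia}=\frac1m,\qquad\pE(z_{ia}z_{ia'})=\frac{\mathbf 1[a=a']}m,\qquad
\pE(z_{ia}z_{i'a'})=\frac{1+qQ_{ia,i'a'}}{m^2}\quad(i\ne i').
\]
These moments are nonnegative. Their covariance matrix equals
\[
\frac q{m^2}\sum_\ell\sum_{y\in\mathbb F_q}\psi_{\ell y}\psi_{\ell y}^T,\qquad
\psi_{\ell y}(i,a):=\mathbf 1[i\in\ell]\bigl(\mathbf 1[\varphi_\ell(i,a)=y]-1/q\bigr),
\]
and so is positive semidefinite. For $i\ne i'$ this identity is immediate. For $i=i'$ it holds because there are $q^2+q+1$ lines through $i$, and $q+1$ of them have $d_\ell\cdot(a-a')=0$ when $a\ne a'$. Each row sum $\sum_az_{ia}$ has mean $1$ and variance $0$.

Let $N_a=\sum_iz_{ia}$, so that $\pE N_a=1$. For fixed $i,a,a'$, the number of $i'\ne i$ with $Q_{ia,i'a'}>0$ is binomial with mean less than $m/q$. With probability $1-o(1)$, all these numbers are at most $3m/q$. Then
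\[
\pE\bigl(z_{ia}(1-N_{a'}/4)\bigr)\ge0,\qquad\pE\bigl((1-N_a/4)(1-N_{a'}/4)\bigr)\ge1/2.
\]
Hence $L(\psi):=\pE\,\psi(x(z/4))$ is feasible for (SDP$_1$). Its value is $-m(m-1)(1-1/q)/16$, so the gap is $\Omega(m/(q\log m))$.
\end{proof}

The second bound concerns the measure \eqref{center} of Theorem \ref{hwx}. If only the sign condition is removed from Ye's setting, the optimal exponent rises from $1/2$ to $2$.

\begin{prop}\label{np}
There is a constant $C$ such that it is NP-hard to achieve \eqref{center} with $g=C/n^2$, even when $f$ is a quadratic form in $x-c$.
\end{prop}

\begin{proof}
By the inapproximability of Max-Cut \cite{Has}, there is a rational constant $\theta\in(0,1)$ with the following property. Given a positive semidefinite quadratic form $\Lambda$ on $\mathbb R^p$, $p\ge2$, it is NP-hard to decide whether its maximum on $\{\pm1\}^p$ is at least $1$ or at most $\theta$. Put $\beta=(1+\theta)/2$ and $B=\theta\beta/(\beta-\theta)$. Then $\theta(s+\tau)^2\le\beta s^2+B\tau^2$ for all real $s$ and $\tau$.

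Let $n=2p$, and let $z_1,\ldots,z_n$ be the diagonal entries of $x-c$. Put $y_i=z_{2i-1}-z_{2i}$ and $s_i=z_{2i-1}+z_{2i}$. Let $s$ be the mean of the $s_i$, let $d=(\sum_i(s_i-s)^2)^{1/2}$, and define
\[
f(x):=\beta s^2+2Bd^2-\Lambda(y).
\]
In the first case, take a permutation that fixes exactly one index in each pair, as prescribed by an optimal sign vector. It has $d=0$ and $s=1-2/n$, so $\pmin\le-(1-\beta)$. In the second case, every $x\in F$ satisfies $|y_i|\le s_i+2/n\le|s|+d+2/n$. Therefore
\[
\Lambda(y)\le\theta(|s|+d+2/n)^2\le\beta s^2+2Bd^2+8B/n^2,
\]
and $\pmin\ge-8B/n^2$. Since $f(c)=0$, any $C>8B/(1-\beta)$ separates the two cases.
\end{proof}

The order $n^{-2}$ is attained up to a logarithm by known methods. The symmetric polytope $K=\{z=Pz:\ |z_u|\le1/n\text{ for all }u\}$ satisfies $K\subseteq F-c\subseteq nK$. So the best decrease of $f$ from $f(c)$ on $c+K$ is at least $(f(c)-\pmin)/n^2$. After homogenization, the rounding of \cite{NRT} recovers an $\Omega(1/\log n)$ fraction of it.

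\section{Application to the quadratic assignment problem}

We now turn to the maximum quadratic assignment problem in Lawler's general form:
\begin{align}
\max&\quad x^TBx \tag{QAP}\\
{\rm s.t.}&\quad x\text{ is an $n\times n$ permutation matrix},\nonumber
\end{align}
where $B\succeq0$ has order $n^2$ and entries of arbitrary sign.

\begin{cor}
For $1\le r\le n$, a permutation of value at least $v({\rm QAP})/(1+8\sqrt{n/r})$ can be found deterministically in time $n^{O(r)}$ times a polynomial in the input length. Under Assumption \ref{pc}, no randomized polynomial-time algorithm approximates (QAP) within a factor $n^{1/2-\epsilon}$ for a fixed $\epsilon>0$.
\end{cor}

\begin{proof}
The function $f(x)=-x^TBx$ is concave, with $\pmax\le0$ and $\pmin=-v({\rm QAP})$. For $g=1/(1+8\sqrt{n/r})$, Theorem \ref{upper} gives a permutation matrix $x$ with
\[
f(x)\le(1-g)\,\pmax+g\,\pmin\le-g\cdot v({\rm QAP}).
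\]
The objectives $f_W$ in Theorem \ref{hard} have the form $-x^TBx$ with $B\succeq0$, and they satisfy $\pmax=0$. This proves the second claim.
\end{proof}

\section{Conclusion}

For concave quadratic minimization over the assignment polytope, the approximation ratio has been raised from order $n^{-3}$ to order $n^{-1/2}$. The new exponent is optimal under the planted clique conjecture. Without any assumption, the worst-case gap of every level of the linear and semidefinite hierarchies is now known up to a factor $O(\log^2n)$, and the two hierarchies agree up to this factor.

Two questions are not settled here. For indefinite objectives in the measure \eqref{ratio} we have proved only lower bounds, and we have not determined the optimal exponent. Also, Theorem \ref{lower} concerns relaxations of the polytope $F$, and it does not cover the stronger hierarchy obtained by adding the equations $x_u^2=x_u$.

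\end{document}
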